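# Sharp worst-case rates for full-batch RMSprop and Adam with ε = 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2021) proved that full-batch RMSprop with step size $\eta/\sqrt t$ finds a gradient of size $O(\log T/\sqrt T)$ on any $L$-smooth function that is bounded below. They proved the same for Adam when $\beta_1<\sqrt{\beta_2}$. We determine how far these results can be improved when the stabilizing constant is $\epsilon=0$.

For RMSprop in dimension $d$, the worst case of $\min_{t\le T}\|\nabla f(x_t)\|_1$ is asymptotic to $\frac{L\eta}{8}\big(1+\frac{d-1}{1-\beta_2}\big)\frac{\log T}{\sqrt T}$. For a fixed function, the optimal constant is $L\eta d/8$ instead. No step size sequence chosen independently of $T$ achieves even $O(\sqrt{\log T/T})$ in the worst case.

For Adam with step size $\eta/\sqrt t$ and $d\ge2$, the condition $\beta_1<\sqrt{\beta_2}$ is necessary. The gradient can diverge when $\beta_1=\sqrt{\beta_2}$, and it can do so on a convex function when $\beta_1>\sqrt{\beta_2}$. For $d=1$ the smallest gradient always tends to zero, and we find its worst-case order for every $(\beta_1,\beta_2)$.

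## 1 Introduction

RMSprop (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) are standard tools for training neural networks, although Reddi et al. (2018) showed that both can fail on convex problems. Shi et al. (2021) reconciled these facts by proving convergence for suitable hyper-parameters. Their analysis needs neither bounded gradients nor a positive $\epsilon$ in the denominator. All of their bounds contain the term $\log T/\sqrt T$, and their theorem on full-batch Adam assumes $\beta_1<\sqrt{\beta_2}$.

Both features look like products of the proof. The logarithm comes from summing $\eta_t^2$, and without noise gradient descent attains $O(1/\sqrt T)$. The condition on $\beta_1$ bounds the update for arbitrary gradient sequences, whereas exact gradients of a smooth function change little over a short step. Can either feature be removed?

A simple example suggests that the logarithm cannot. Suppose that a function of one variable has slope $\gamma$ at every iterate. RMSprop then takes steps of length $s_t\approx\eta/\sqrt t$, however small $\gamma$ is. Between two consecutive iterates, an $L$-smooth function can *rise* by $Ls_t^2/4-\gamma s_t$. Hence we can have

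$$f(x_T)-f(x_1)\approx\frac{L\eta^2}{4}\log T-2\gamma\eta\sqrt T. \tag{1}$$

The algorithm first climbs and then spends the rest of the run coming down. It returns to its initial height when $\gamma\approx L\eta\log T/(8\sqrt T)$.

We show that this example is asymptotically the worst one for RMSprop in one dimension. More coordinates make it worse by a constant factor, and large momentum changes the behavior entirely.

### 1.1 Main Contributions

All results assume $\epsilon=0$ and a smooth objective that is bounded below. The gradients are full-batch and the step size is $\eta/\sqrt t$ unless stated otherwise.

- We find the worst-case rate of RMSprop with its exact leading constant, for every $d$ and $\beta_2$ (Theorem 4.1). We also find the optimal constant when the function is fixed before the horizon (Theorem 4.2). It follows that the logarithm is needed in the rate for shuffled RMSprop on realizable problems (Corollary 4.1).
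- We characterize, by the convergence of a series, the rates $\psi(T)/\sqrt T$ with nondecreasing $\psi$ that some step size sequence can deliver (Theorem 4.3). The power of the logarithm can be lowered to any number above $1/2$, but not to $1/2$.
- We determine the worst-case behavior of Adam for all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ (Theorems 4.4 and 4.5). For $d\ge2$ there is a phase transition from convergence to divergence exactly at $\beta_1=\sqrt{\beta_2}$.

## 2 Preliminaries

We minimize a function $f:\mathbb R^d\to\mathbb R$ that is bounded below and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz in the Euclidean norm. For $t\ge1$, full-batch Adam computes $g_t=\nabla f(x_t)$ and

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t}}. \tag{2}$$

Operations are component-wise, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. RMSprop is the case $\beta_1=0$. We set $0/0=0$, although $v_t$ is positive for $t\ge1$ in all our examples.

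We initialize $m_0=ag_1$ and $v_0=bg_1^2$ with fixed $a,b\ge0$. This covers zero initialization and the choice $a=1/(1-\beta_1)$, $b=1/(1-\beta_2)$ of Shi et al. (2021). We write

$$w_t=\sqrt{v_t},\qquad u_t=m_t/w_t,\qquad s_t=\|x_{t+1}-x_t\|_2,\qquad \rho=\beta_1/\sqrt{\beta_2}.$$

For $L,\Delta>0$, the worst-case gradient at horizon $T$ is

$$W_T=\sup\Big\{\min_{1\le t\le T}\|\nabla f(x_t)\|_1:\ f\text{ is $L$-smooth on }\mathbb R^d,\ f(x_1)-\inf f\le\Delta\Big\}.$$

Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

The choice $\epsilon=0$ is needed for rates of this order. If a fixed $\epsilon>0$ is added to $w_t$, a constant slope $\gamma$ lowers $f$ by only $O(\gamma^2\sqrt T/\epsilon)$ in $T$ steps. The worst case is then $\Omega(T^{-1/4})$.

### 2.1 Related Work

De et al. (2018) analyze deterministic RMSprop and Adam with bounded gradients. Shi et al. (2021, Theorems 4.1 and 4.2) remove that assumption and obtain the upper bounds studied here. Zhang et al. (2022; 2026) extend the stochastic theory to all $\beta_1<\sqrt{\beta_2}$ with $\beta_2$ large. Wang et al. (2023) obtain optimal stochastic complexity with hyper-parameters that depend on the horizon. Vaswani et al. (2026) give guarantees under non-uniform smoothness. We are not aware of a matching lower bound for the rate $\log T/\sqrt T$, or of a proof that full-batch Adam with diminishing steps needs $\beta_1<\sqrt{\beta_2}$.

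The divergence examples of Reddi et al. (2018), Zhang et al. (2022) and Heilman & Mohanty (2026) use losses that change between iterations. The last of these covers all $(\beta_1,\beta_2)$. Ou & Wang (2026) prove a $\log T/\sqrt T$ lower bound for AdaGrad, which is driven by noise and concerns the function value at the averaged iterate.

The closest construction is that of Toint (2023). He makes Adam with a *fixed* step size fail on a smooth function of one variable by giving it the same slope at every iterate. Example (1) adapts this idea. Prescribing gradients and then interpolating is also the method of Cartis et al. (2010) and Drori & Shamir (2020). Lower bounds with an early ascent followed by a slow descent appear in Yang et al. (2023) and Hübler et al. (2024).

Our upper bounds for RMSprop use the sharp two-point inequality for smooth functions (Taylor et al., 2017). They also refine the telescoping of $\log v_t$ used, for example, by Défossez et al. (2022).

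## 3 The role of climbing

This section explains the results informally. The gradient can stay above $\gamma$ for $T$ steps only if $f$ can fall by about $2\gamma\eta\sqrt T$. Beyond the initial gap $\Delta$, this height has to be gained by climbing, and a step of length $s$ gains about $Ls^2/4$. The question is therefore how large $\sum_ts_t^2$ can be while the gradient stays above $\gamma$.

For RMSprop, each coordinate satisfies $u_t^2\le1/(1-\beta_2)$. An average of $u_t^2$ above $1$ requires $v_t$ to grow exponentially, so the coordinate must start with an exponentially small gradient. At most $d-1$ coordinates can do this, because one has to keep the initial gradient above $\gamma$. This gives the factor $1+(d-1)/(1-\beta_2)$. The main work in the upper bound is to show that overshooting, which can gain up to $Ls^2/2$ in one step, gives no advantage over a long run.

For Adam, a coordinate whose gradient vanishes has its update $u_t$ multiplied by $\rho$ at every step. If $\rho>1$, it accelerates. In one dimension the requirement $|g_t|\ge\gamma$ limits this acceleration. In two dimensions, one coordinate can keep the gradient large while the other accelerates, and the two can then exchange roles. Table 1 gives the outcome.

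| Setting | $\beta_1<\sqrt{\beta_2}$ | $\beta_1=\sqrt{\beta_2}$ | $\beta_1>\sqrt{\beta_2}$ |
|---|---|---|---|
| $d=1$ | $\Theta(\log T/\sqrt T)$ | $\Theta(\log^2T/\sqrt T)$ | $\Theta\big((\sqrt T\log T)^{-1/(1+2\theta)}\big)$ |
| $d\ge2$ | $\Theta(\log T/\sqrt T)$ | can diverge | can diverge on a convex function |

Table 1: Worst-case gradient of full-batch Adam with $\epsilon=0$ and $\eta_t=\eta/\sqrt t$. Here $\theta=1-2\log\beta_1/\log\beta_2$, and divergence means $\|\nabla f(x_t)\|_1\to\infty$.

## 4 Worst-Case Results

We start with RMSprop, then vary the step size, and then add momentum. Every theorem refers to iteration (2). The proofs are in the appendix.

### 4.1 Full-Batch RMSprop

**Theorem 4.1.** *(exact worst case) Let $\beta_1=0$ and $\eta_t=\eta/\sqrt t$. For every $d\ge1$ and $\beta_2\in(0,1)$,*

$$W_T=(1+o(1))\,\frac{L\eta}{8}\Big(1+\frac{d-1}{1-\beta_2}\Big)\frac{\log T}{\sqrt T}.$$

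The hard function in Theorem 4.1 depends on $T$. This leaves open the possibility that each individual function has a faster rate. The next theorem rules that out. For a fixed function and starting point, define

$$\mathcal R(f,x_1)=\limsup_{T\to\infty}\frac{\sqrt T}{\log T}\min_{t\le T}\|\nabla f(x_t)\|_1 .$$

**Theorem 4.2.** *(a fixed function)*

*(a) If $\beta_1=0$ and $\eta_t=\eta/\sqrt t$, then $\mathcal R(f,x_1)\le L\eta d/8$ for every $x_1$ and every $L$-smooth $f$ that is bounded below.*

*(b) Let $\beta_1,\beta_2$ be arbitrary, and let the positive step sizes satisfy $\sqrt t\,\eta_t\to\eta>0$. For every $\alpha\in(0,1/8)$ there are an $L$-smooth $f$, bounded below, and a point $x_1$ such that $\mathcal R(f,x_1)\ge\alpha L\eta d$ and $f(x_t)\to+\infty$.*

**Remark 1.** For $d\ge2$, a large $\beta_2$ worsens the uniform guarantee by a factor of order $1/(1-\beta_2)$. It has no effect on the optimal constant for a fixed function.

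**Remark 2.** The logarithm requires nonconvexity. For convex $f$, $\beta_1<\sqrt{\beta_2}$ and $\eta_t=\eta/\sqrt t$, the rate is $O(1/\sqrt T)$; see the end of Appendix A.

### 4.2 Other Step Sizes

If $T$ is known in advance, the constant step size $1/\sqrt T$ gives RMSprop the rate $O(1/\sqrt T)$, by (5) below. No single sequence does this for all $T$.

**Theorem 4.3.** *(the best possible schedule) For all $\beta_1,\beta_2$ and every sequence of positive step sizes,*

$$\sum_{T\ge1}\frac1{(TW_T)^2}\le\frac{49}{dL\Delta}.$$

*Moreover, let $\beta_1<\sqrt{\beta_2}$ and let $\psi$ be positive and nondecreasing. Some step size sequence achieves $W_T=O(\psi(T)/\sqrt T)$ if and only if $\sum_T1/(T\psi(T)^2)<\infty$.*

**Remark 3.** The sequence may depend on $L,\Delta,d,\beta_1$ and $\beta_2$. Bias correction only rescales the step sizes, so it is covered too.

### 4.3 Full-Batch Adam

**Theorem 4.4.** *(rates) Let $\eta_t=\eta/\sqrt t$.*

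*(a) If $\beta_1<\sqrt{\beta_2}$, then $W_T=\Theta(\log T/\sqrt T)$ for every $d$.*

*(b) If $\beta_1=\sqrt{\beta_2}$ and $d=1$, then $W_T=\Theta(\log^2T/\sqrt T)$.*

*(c) If $\beta_1>\sqrt{\beta_2}$ and $d=1$, then*

$$W_T=\Theta\big((\sqrt T\log T)^{-1/(1+2\theta)}\big),\qquad \theta=1-\frac{2\log\beta_1}{\log\beta_2}\in(0,1).$$

The upper bound in (a) is due to Shi et al. (2021). Parts (b) and (c) show that in one dimension their condition can be dropped, at a price in the rate. In higher dimensions it cannot even be relaxed to a non-strict inequality.

**Theorem 4.5.** *(divergence) Let $\eta_t=\eta/\sqrt t$, $d\ge2$ and $\beta_1\ge\sqrt{\beta_2}$. For all $L,\Delta,\eta>0$ there are an $L$-smooth $f$ and a point $x_1$ with $f(x_1)-\inf f\le\Delta$ such that*

$$\inf_t\|\nabla f(x_t)\|_1>0\qquad\text{and}\qquad\|\nabla f(x_t)\|_1\to\infty .$$

*If $\beta_1>\sqrt{\beta_2}$, then $f$ can be chosen convex and with a minimizer.*

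**Remark 4.** These examples have $v_t>0$, so over any finite horizon their iterates depend continuously on an added $\epsilon\ge0$. Hence, for $d\ge2$ and $\beta_1\ge\sqrt{\beta_2}$, no bound that tends to zero with $T$ holds uniformly over small positive $\epsilon$. We do not claim divergence for a fixed $\epsilon>0$.

### 4.4 Stochastic Versions

Shi et al. (2021, Corollary 4.1 and Theorem 4.4) prove the rate $O(\log T/\sqrt T)$ over $T$ epochs for randomly shuffled RMSprop and small-$\beta_1$ Adam. They assume that $\beta_2$ is large and that $f=\sum_{j=0}^{n-1}f_j$ is realizable, meaning $\sum_j\|\nabla f_j\|_2^2\le D_1\|\nabla f\|_2^2$.

**Corollary 4.1.** *For every $n,\beta_1,\beta_2$ and $\eta$, there are a smooth realizable finite sum, bounded below, and a starting point with the following property. For their shuffled algorithm with $\epsilon=0$, the smallest gradient norm in the first $T$ epochs is not $o(\log T/\sqrt T)$, whichever permutations are drawn.*

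To see this, take $f_j=f/n$, so that $D_1=1/n$. Their algorithm becomes (2) with $a=n/(1-\beta_1)$, $b=1/(1-\beta_2)$ and $\eta_t=\eta/\sqrt{n\lceil t/n\rceil}$. Theorem 4.2(b) then supplies $f$.

## 5 Conclusion

For $\epsilon=0$ and step size $\eta/\sqrt t$, the full-batch guarantees of Shi et al. (2021) have the correct order, and their condition on the momentum is exact for $d\ge2$. Both limits come from the ability of the algorithm to climb. It remains open to find the leading constant for $0<\beta_1<\sqrt{\beta_2}$, and the sharp dependence of the shuffled rate on $n$ and $D_1$. We also leave open the convex case with $d\ge2$ on the curve $\beta_1=\sqrt{\beta_2}$.

## References

C. Cartis, N. Gould, and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.

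S. De, A. Mukherjee, and E. Ullah. Convergence guarantees for RMSProp and Adam in non-convex optimization and an empirical comparison to Nesterov acceleration. *arXiv:1807.06766*, 2018.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. *arXiv:2607.03519*, 2026.

F. Hübler, J. Yang, X. Li, and N. He. Parameter-agnostic optimization under relaxed smoothness. *AISTATS*, 2024.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. *arXiv:2609.32729*, 2026.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

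N. Shi, D. Li, M. Hong, and R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.

A. Taylor, J. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, 2017.

T. Tieleman and G. Hinton. RMSProp: Divide the gradient by a running average of its recent magnitude. *Coursera*, 2012.

Ph. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. *arXiv preprint*, 2023.

S. Vaswani, Y. Sun, and R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. *arXiv:2605.30648*, 2026.

B. Wang, J. Fu, H. Zhang, N. Zheng, and W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. *NeurIPS*, 2023.

J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.

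Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. *arXiv:2603.02092*, 2026.

## A Basic Lemmas

Multiplying all gradients in one coordinate by a positive constant does not change the iterates. We may therefore replace $f$ by $f/L$ and $\Delta$ by $\Delta/L$, and assume $L=1$. For the same reason, when constants do not matter it suffices to construct examples with some finite smoothness constant and initial gap, both independent of $T$.

The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on $t$ or $T$. We use the standard bound $\|g_1\|_2^2\le2\Delta$.

In each construction we prescribe the sequence $g_t$, which determines the iterates through (2). Any function with these gradients at these points reproduces the run.

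**Lemma A.1.** *Let $d=1$. Prescribe positive gradients $g_t$, either finitely many, or infinitely many with $\sum_ts_t=\infty$. Suppose that $|g_{t+1}-g_t|\le s_t$ for all $t$. Then there is a $1$-smooth $f$ with $f'(x_t)=g_t$ such that*

$$I_t:=f(x_{t+1})-f(x_t)=\frac{s_t^2}4-\frac{(g_t+g_{t+1})s_t}2-\frac{(g_{t+1}-g_t)^2}4 \tag{3}$$

*and $\inf f\ge\inf_t\big(f(x_t)-g_t^2/2\big)$.*

*Proof.* The iterates decrease. On $[x_{t+1},x_t]$ put

$$f'(x)=\max\{g_t-(x_t-x),\ g_{t+1}-(x-x_{t+1})\}.$$

Put $f'=g_1$ to the right of $x_1$. If there is a last point $x_N$, put $f'(x)=\max\{g_N-(x_N-x),0\}$ to its left. Then $f'$ is $1$-Lipschitz and takes the prescribed values, and integration gives (3).

Moving left from $x_t$, either $f$ decreases all the way to $x_{t+1}$, or it loses $g_t^2/2$, rises, and then decreases to $f(x_{t+1})$. To the left of a last point it loses at most $g_N^2/2$. ∎

**Lemma A.2.** *In each coordinate, $|u_1|\le C$ and, for $t\ge2$,*

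$$u_t^2\le\rho^2u_{t-1}^2+\frac{(1-\beta_1)^2}{1-\beta_2}. \tag{4}$$

*For all $\beta_1,\beta_2$, with $C$ independent of the step sizes,*

$$\sum_{t\le T}\eta_t\|g_t\|_1\le C\Big(1+\sum_{t\le T}(\eta_t^2+s_t^2)\Big). \tag{5}$$

*If $\rho<1$, then $s_t\le C\eta_t$. If in addition $\eta_t=\eta/\sqrt t$, then*

$$f(x_{t+1})\le f(x_t)-\eta_t\|g_t\|_1+C/t. \tag{6}$$

*Proof.* If $g_1\ne0$ in a coordinate, then $|u_1|=(a\beta_1+1-\beta_1)/\sqrt{b\beta_2+1-\beta_2}$ there. Inequality (4) is the Cauchy–Schwarz inequality applied to

$$m_t=\rho u_{t-1}\cdot\sqrt{\beta_2}\,w_{t-1}+\frac{1-\beta_1}{\sqrt{1-\beta_2}}\cdot\sqrt{1-\beta_2}\,g_t .$$

Let $q=\max\{\beta_1,\sqrt{\beta_2}\}$, $E_1=C\|g_1\|_2$ and $E_{t+1}=q(E_t+s_t)$. In each coordinate, $m_t-g_t=\beta_1(m_{t-1}-g_t)$. The triangle inequality in $\mathbb R^2$ gives $w_t-|g_t|\le\sqrt{\beta_2}\,(w_{t-1}-|g_t|)_+$. By induction and smoothness,

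$$|m_t-g_t|\le E_t,\qquad w_t\le|g_t|+E_t.$$

Since $m_tu_t\ge2|m_t|-w_t$, it follows that $g_tu_t\ge|g_t|-3E_t-E_t|u_t|$. The descent lemma now gives

$$f(x_{t+1})\le f(x_t)-\eta_t\|g_t\|_1+3d\eta_tE_t+\sqrt d\,E_ts_t+s_t^2/2 .$$

Young's convolution inequality gives $\sum_{t\le T}E_t^2\le C(1+\sum_{t\le T}s_t^2)$, and summing proves (5). If $\rho<1$, then (4) bounds $u_t$. For $\eta_t=\eta/\sqrt t$ this yields $E_t\le C/\sqrt t$, and hence (6). ∎

*Proof of Remark 2.* Convexity gives $f(x_t)-f(x_1)\le\langle g_t,x_t-x_1\rangle\le C\sqrt t\,\|g_t\|_1$. By (6), the objective therefore decreases whenever $f(x_t)-f(x_1)$ exceeds a certain constant, and it never increases by more than $C$ in a step. So $f(x_t)-f(x_1)\le C$ for all $t$. Summing (6) over $T/2\le t\le T$ gives the claim. ∎

## B Proofs of Theorems 4.1 and 4.2

### B.1 Upper bounds

Let $\beta_1=0$, $U=(1-\beta_2)^{-1/2}$ and $\tau=\beta_2/(1-\beta_2)$. Every $1$-smooth function satisfies

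$$f(y)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac14\|y-x\|_2^2-\tfrac14\|\nabla f(y)-\nabla f(x)\|_2^2 \tag{7}$$

(Taylor et al., 2017). This is the inequality $h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac14\|\nabla h(x)-\nabla h(y)\|_2^2$ for the convex, $2$-smooth function $h=f+\frac12\|\cdot\|_2^2$.

For $(x,y)=(x_t,x_{t+1})$, the right side of (7) is a sum over coordinates. Fix one coordinate and write its contribution as $\eta_t^2p_t/4$.

**Lemma B.1.** *There are sequences $\Psi_t,\Phi_t\in[0,C]$ such that*

$$p_t\le U^2+\Psi_{t+1}-\Psi_t, \tag{8}$$

*and, whenever $v_{t-1}>0$,*

$$p_t\le1+\tau\log(v_t/v_{t-1})+\Phi_{t+1}-\Phi_t . \tag{9}$$

*Proof.* Let $g,g',w,w'$ denote $g_t,g_{t+1},w_t,w_{t+1}$, all divided by $\eta_t$. By symmetry assume $g\ge0$. Put $u=|u_t|$ and $u'=|u_{t+1}|$, so that $g=wu$, $|g'|=w'u'$ and $u,u'\le U$. Then

$$p_t=u^2-2(g+g')u-(g'-g)^2=2u^2-4gu-(g'-g+u)^2 .$$

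In particular,

$$p_t\le u^2+2u(|g'|-g)\qquad\text{and}\qquad p_t\le2u^2-4gu. \tag{10}$$

*Proof of (8).* Let $\phi(z)=\min\{2U|z|,U^2\}$. We claim that $p_t\le U^2+\phi(g')-\phi(g)$. For fixed $g,g'$, the expression for $p_t$ is convex in $u$, so it suffices to check $u=0$ and $u=U$.

At $u=0$ the expression is nonpositive, while the claimed bound is nonnegative. At $u=U$, use the first bound in (10) if $|g'|\le U/2$, and the second otherwise. Now set $\Psi_t=\phi(g_t/\eta_t)$. Since $\eta_{t+1}\le\eta_t$, we have $\phi(g')\le\Psi_{t+1}$, which proves (8).

*Proof of (9).* Put $\omega=\min\{w,\frac12\}$ and $\omega'=\min\{w',\frac12\}$. We first show that

$$p_t\le u^2+2u(\omega'u'-\omega u). \tag{11}$$

If $w,w'\le\frac12$, this is the first bound in (10). If $w>\frac12$, the second bound gives $p_t\le0$, while the right side of (11) is nonnegative. If $w\le\frac12<w'$, then

$$u'^2=U^2(1-\beta_2w^2/w'^2)\ge U^2(1-4w^2)\ge u^2(1-2w)^2 .$$

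In this case $p_t\le(2-4w)u^2\le u^2+uu'-2wu^2$, which is again (11).

Let $y_t=u_t^2-1$. Applying $2uu'\le u^2+u'^2$ in (11) gives

$$p_t\le1+y_t+\omega'(u'^2+1)-\omega(u^2+1)+(\omega'-\omega)y_t . \tag{12}$$

To control the last term, define

$$r_t=\frac{w_{t-1}}{w_t},\qquad\zeta_t=\frac{w_t-w_{t-1}}{\max\{w_t,w_{t-1}\}},\qquad D_t=y_t\zeta_t .$$

The recursion for $v_t$ gives $y_t=\tau(1-r_t^2)$. Thus $y_t$ and $\zeta_t$ are both decreasing functions of $r_t$ that vanish at $r_t=1$, and $0\le D_t\le C$.

We also have $y_t\zeta_{t+1}\le D_t+D_{t+1}$. Indeed, the product is nonpositive if $r_t$ and $r_{t+1}$ lie on opposite sides of $1$. Otherwise it is at most the value of $D$ at whichever of them is farther from $1$.

Next, $\omega'-\omega=\lambda\zeta_{t+1}$ for some $\lambda\in[0,\frac12]$. This is immediate when $w$ and $w'$ lie on the same side of $\frac12$. Otherwise it follows from $\frac12-z\le\frac12(1-z/z')$ for $0\le z\le\frac12\le z'$. Hence

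$$(\omega'-\omega)y_t\le\tfrac12(D_t+D_{t+1}). \tag{13}$$

Finally,

$$y_t+D_t\le-2\tau\log r_t=\tau\log(v_t/v_{t-1}). \tag{14}$$

For $r=r_t\ge1$, this is the inequality $r-1/r\ge2\log r$. For $r=1-z\le1$, it is $2z+z^2-z^3\le-2\log(1-z)$.

Combine (12)–(14) and set

$$\Phi_t=\min\{w_t/\eta_t,\tfrac12\}(u_t^2+1)+D_t/2.$$

Since $\omega'\le\min\{w_{t+1}/\eta_{t+1},\frac12\}$, we obtain (9). ∎

Let $k=\lceil\log T\rceil$ and $N=\lceil T/\log T\rceil$. For any real sequence $Z_t$, summation by parts gives

$$\sum_{t=k}^{N-1}\frac{Z_{t+1}-Z_t}{t}\le\frac{\max_{k\le t\le N}Z_t-Z_k}{k}.$$

By (10), $p_t\le2U^2$, so the terms with $t<k$ contribute at most $O(\log\log T)$ to $\sum p_t/t$. By (8), every coordinate therefore satisfies

$$\sum_{t<N}p_t/t\le U^2\log T+O(\log\log T). \tag{15}$$

Smoothness and $s_t\le C\eta_t$ give $v_t\le CT$ for $t\le T$. Applying summation by parts to $Z_t=\tau\log v_{t-1}+\Phi_t$, we see from (9) that a coordinate with $v_{k-1}\ge e^{-Ck}$ satisfies

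$$\sum_{t<N}p_t/t\le\log T+O(\log\log T). \tag{16}$$

Now sum (7) over $t<N$ and (6) over $N\le t\le T$. With $p_{t,l}$ denoting $p_t$ in coordinate $l$, this gives

$$(2-o(1))\,\eta\sqrt T\,\min_{t\le T}\|g_t\|_1\le\Delta+\frac{\eta^2}4\sum_{l=1}^d\sum_{t<N}\frac{p_{t,l}}t+O(\log\log T).$$

For Theorem 4.1 we may assume $\|g_1\|_1\ge T^{-1/2}$. Some coordinate then has $v_{k-1}\ge c\beta_2^k/T\ge e^{-Ck}$. Use (16) for this coordinate and (15) for the others.

For Theorem 4.2(a) the trajectory is fixed. A coordinate whose gradient is always zero contributes nothing. Every other coordinate has $v_{t_*}>0$ for some $t_*$, so $v_{k-1}\ge\beta_2^kv_{t_*}$ and (16) holds for large $T$. This proves both upper bounds. ∎

### B.2 Lower bound in Theorem 4.1

Fix $\delta\in(0,1)$ and $\Lambda>1$, and put

$$H=\frac{1-\beta_2\Lambda^{-2}}{1-\beta_2},\quad\gamma=\frac{(1-\delta)\eta\log T}{8\sqrt T},\quad\Gamma=(1+(d-1)H)\gamma,\quad N=\Big\lfloor\frac T{\log^4T}\Big\rfloor .$$

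In coordinate $1$, prescribe the gradient $\Gamma$ for $t\le N$ and $\gamma$ for $N<t\le T$. In every other coordinate, prescribe $H\gamma\Lambda^{t-N}$ for $t\le N$ and $H\gamma$ for $N<t\le T$. Then $\|g_t\|_1\ge\Gamma$ for all $t\le T$.

Consider one coordinate, and let $s_t$ denote its own step length. Put $h=1$ for coordinate $1$ and $h=H$ for the others.

For $t\le N$, the numbers $u_t$ are positive and do not depend on $T$, and $u_t^2\to h$ as $t\to\infty$. In this range $s_t\ge c\log^2T/\sqrt T$, while all gradients are $O(\log T/\sqrt T)$. After time $N$ the gradient is constant. So Lemma A.1 applies for large $T$, and $I_t=(1-o(1))s_t^2/4>0$ uniformly for $t\le N$. Hence

$$\sum_{t\le N}I_t=(1+o(1))\frac{h\eta^2}4\log T.$$

For $t>N$ we have $u_t\le(1-\beta_2^{t-N})^{-1/2}$ and $I_t\ge-h\gamma s_t$. The total loss after time $N$ is therefore at most

$$h\gamma\big(2\eta\sqrt T+O(1)\big)=(1-\delta+o(1))\frac{h\eta^2}4\log T .$$

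So no iterate has a smaller function value than the first. The separable sum of these $d$ functions is $1$-smooth and has initial gap at most $d\Gamma^2/2\le\Delta$. Thus $W_T\ge\Gamma$ for large $T$. Let $\delta\to0$ and $\Lambda\to\infty$. ∎

### B.3 Proof of Theorem 4.2(b)

By taking a separable sum of $d$ copies, it suffices to treat $d=1$. Choose $p>1$ so that $\kappa=2+1/(p-\frac12)$ satisfies $\alpha\kappa<\frac14$. For a large integer $J$, put

$$T_j=2^{j!},\qquad\gamma_j=\frac{\alpha\eta\log T_j}{\sqrt{T_j}},\qquad g_t=\max_{j\ge J}\ \gamma_j\min\{1,(T_j/t)^p\}.$$

Then $\min_{t\le T_j}g_t\ge\gamma_j$ for $j\ge J$, which gives $\mathcal R\ge\alpha\eta$.

For $0\le k<t$ we have $1\le g_{t-k}/g_t\le(t/(t-k))^p\le(k+1)^p$. Dominated convergence gives $m_t/g_t\to1$ and $v_t/g_t^2\to1$, so $s_t\sim\eta/\sqrt t$. The same bound gives $u_t\ge c$ with $c$ independent of $J$. Since $|g_{t+1}-g_t|\le p\gamma_J/t$, Lemma A.1 applies for large $J$, and

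$$I_t\ge s_t^2/4-g_ts_t-O(t^{-2}).$$

It remains to show that $f(x_t)\to\infty$, since Lemma A.1 then also shows that $f$ is bounded below. Bound the maximum in $g_t$ by a sum. For $T_j\le N<T_{j+1}$, the rapid growth of $T_j$ gives

$$\sum_{t\le N}\frac{g_t}{\sqrt t}\le(1+o(1))\,\alpha\eta\kappa\Big(\log T_j+\sqrt{N/T_{j+1}}\,\log T_{j+1}\Big).$$

Each term in the last parentheses is at most $\log N$. The second is $o(1)$ if $N\le\sqrt{T_{j+1}}$, and the first is $o(\log N)$ otherwise. Hence

$$\sum_{t\le N}I_t\ge\big(\tfrac14-\alpha\kappa-o(1)\big)\eta^2\log N\to\infty.\qquad∎$$

## C Proof of Theorem 4.3

First let $d=1$, and prescribe a constant gradient $\gamma$. The step lengths $s_t$ do not depend on $\gamma$. Define

$$Q_t=\frac\Delta2+\frac14\sum_{i\le t}s_i^2,\qquad\frac1{\gamma_T}=\frac1{\sqrt\Delta}+\sum_{t\le T}\frac{s_t}{Q_t}.$$

Since $Q_t$ increases, $\gamma_T\sum_{i\le t}s_i\le Q_t$ for all $t\le T$. With $\gamma=\gamma_T$, the partial sums of (3) are therefore at least $-\Delta/2$. Also $\gamma_T^2/2\le\Delta/2$. Lemma A.1 gives $W_T\ge\gamma_T$.

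Next,

$$\sum_t\frac{s_t^2}{Q_t^2}\le4\sum_t\Big(\frac1{Q_{t-1}}-\frac1{Q_t}\Big)\le\frac8\Delta .$$

Hardy's inequality states that $\sum_T(T^{-1}\sum_{t\le T}z_t)^2\le4\sum_tz_t^2$ for $z_t\ge0$. Together with the triangle inequality in $\ell^2$, it gives

$$\Big(\sum_T\frac1{(T\gamma_T)^2}\Big)^{1/2}\le\frac{\pi/\sqrt6+2\sqrt8}{\sqrt\Delta}<\frac7{\sqrt\Delta}.$$

For general $d$, take a separable sum of $d$ copies, each with gap $\Delta/d$. This proves the first claim, and with it the necessity of the series condition.

For sufficiency, take $\eta_t=1/(\sqrt t\,\psi(t))$. Then $\sum_t\eta_t^2<\infty$ and $\sum_{t\le T}\eta_t\ge\sqrt T/\psi(T)$. Since $s_t\le C\eta_t$, the claim follows from (5). ∎

## D Proof of Theorem 4.4

### D.1 Upper bounds

Part (a) follows from (5). For (b) and (c), let $d=1$ and $\rho\ge1$. The next lemma says that the momentum can greatly exceed the gradient only when both are small.

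**Lemma D.1.** *For $d=1$ we have $|m_t|\le\max\{2|g_t|,\ C/\sqrt t\}$.*

*Proof.* Put $\beta'=(1+\beta_1)/2$ and $h_t=(t+t_0)^{-1/2}$, where $t_0$ is large enough that $\beta_1h_t\le\beta'h_{t+1}$ for all $t$. We show by induction that

$$|m_t|\le M_t:=\max\{2|g_t|,Bh_t\}$$

for a large constant $B$. This holds at $t=1$. Since $1-\beta_1=2(1-\beta')$, the induction step follows once we show that $\beta_1|m_t|\le\beta'M_{t+1}$.

That inequality is immediate if $|m_t|\le Bh_t$. Otherwise $Bh_t<|m_t|\le2|g_t|$, so $|u_t|\le2/\sqrt{1-\beta_2}$. Smoothness gives $|g_{t+1}-g_t|\le Ch_t\le2C|g_t|/B$, with $C$ independent of $B$. For large $B$ it follows that $\beta_1|g_t|\le\beta'|g_{t+1}|$, which suffices. ∎

Suppose that $|g_t|\ge\gamma$ for all $t\le T$, where $\gamma$ is small. Then $w_t\ge\sqrt{1-\beta_2}\,\gamma$. Call a maximal interval of times in $[1,T]$ on which $|u_t|\ge3/\sqrt{1-\beta_2}$ a *burst*.

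During a burst, $|g_t|\le|m_t|/3$. If the burst starts at time $\sigma$, then (4), Lemma D.1 and the recursion for $m_t$ give

$$|u_\sigma|\le C,\qquad|m_\sigma|\le\frac C{\sqrt\sigma},\qquad|m_t|\le\frac{3\beta_1}{2+\beta_1}|m_{t-1}|\quad\text{for later $t$ in the burst.} \tag{17}$$

The factor in the last inequality is less than $1$.

*Part (b).* During a burst $|m_t|\ge3\gamma$, so by (17) a burst lasts at most $C\log(1/\gamma)$ steps. With $\rho=1$, inequality (4) then gives $u_t^2\le C\log(1/\gamma)$ for all $t\le T$.

Take $\gamma=T^{-1/2}$. Either some gradient is below $\gamma$, or $\sum_{t\le T}s_t^2\le C\log^2T$ and (5) gives the claim.

*Part (c).* Let

$$Z_t=|m_t|/w_t^{1-\theta}=|u_t|^{1-\theta}|m_t|^\theta.$$

Since $w_t\ge\sqrt{\beta_2}\,w_{t-1}$ and $\beta_2^{(1-\theta)/2}=\beta_1$, we have $Z_t\le Z_{t-1}+Cw_t^\theta$. During a burst $w_t\le|m_t|$, so (17) gives $Z_t\le C\sigma^{-\theta/2}$. Therefore

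$$|u_t|\le C\min\Big\{\frac{|m_t|}\gamma,\ \Big(\frac{\sigma^{-1/2}}{|m_t|}\Big)^{\theta/(1-\theta)}\Big\}.$$

The two expressions agree at $|m_t|=\gamma^{1-\theta}\sigma^{-\theta/2}$, where both equal $\gamma^{-\theta}\sigma^{-\theta/2}$. Since $|m_t|$ decreases at least geometrically, summing on each side of this value gives

$$\sum_{t\text{ in the burst}}u_t^2\le C\gamma^{-2\theta}\sigma^{-\theta}.$$

Call a time $t$ *high* if $|u_t|>\gamma^{-\theta/2}$. For small $\gamma$, every high time lies in a burst. By (4), it comes at least $c\log(1/\gamma)$ steps after the start of that burst. So the $j$-th burst that contains a high time has $\sigma\ge j$, and its high times are at least $cj\log(1/\gamma)$. Hence

$$\sum_{t\le T}\frac{u_t^2}t\le\gamma^{-\theta}(1+\log T)+\frac{C\gamma^{-2\theta}}{\log(1/\gamma)}\sum_{j\ge1}j^{-1-\theta}.$$

Take $\gamma=(\sqrt T\log T)^{-1/(1+2\theta)}$. The right side is then $O(\gamma\sqrt T)$. Either some gradient is below $\gamma$, or (5) gives $\min_{t\le T}|g_t|\le C\gamma$. ∎

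### D.2 Lower bounds

In each case we use Lemma A.1 and show that the partial sums of $I_t$ are bounded below by a constant independent of $T$. Below, $c_*$ is a sufficiently small constant and $T$ is large.

*Part (a).* Prescribe $g_t=\gamma=c_*\log T/\sqrt T$. Then $s_t=\Theta(t^{-1/2})$, so the $t$-th partial sum is at least $c\log t-C\gamma\sqrt t$. This is nonnegative for $8\le t\le T$, because $\log t/\sqrt t$ decreases in that range. For $d>1$, take a separable sum of copies.

For (b) and (c) we use the following observation. Suppose that the gradients are bounded by a constant, and that they equal $\gamma\ge T^{-1/2}$ after time $N$.

- During the next $C\log T$ steps, $I_t=s_t^2/4-\gamma s_t\ge s_t^2/8-2\gamma^2$.
- After these steps, $m_t\le2\gamma$ and so $u_t\le C$. The remaining loss up to time $T$ is at most $C\gamma\sqrt T$.

In both applications $\gamma^2\log T\to0$. It is therefore enough to gain height $C\gamma\sqrt T$ before the second period begins.

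*Part (b).* Let $\gamma=c_*\log^2T/\sqrt T$ and $K=\lfloor\log T/(8\log(1/\beta_1))\rfloor$. Let $N$ be the largest multiple of $K$ not exceeding $T^{1/4}$. For $t=jK+k\le N$ with $j\ge0$ and $1\le k\le K$, prescribe

$$g_t=T^{-1/4}\beta_1^{k}.$$

Prescribe $g_t=\gamma$ afterwards. Every gradient lies in $[\gamma,T^{-1/4}]$.

At the start of each block of length $K$ we have $m\ge0$ and $v\le CT^{-1/2}$. Since $\beta_2=\beta_1^2$, at position $k$ of the block

$$m_t\ge(1-\beta_1)k\,g_t,\qquad v_t\le Ck\,g_t^2 .$$

Thus $u_t^2\ge ck$. In particular $s_t\ge cT^{-1/8}$ for $t\le N$, so Lemma A.1 applies and $I_t\ge s_t^2/8$ in this range. Block $j$ gains at least $cK/(j+1)$. The total gain is at least $cK\log(N/K)\ge c\log^2T$, which exceeds $C\gamma\sqrt T$.

*Part (c).* Let $\gamma=c_*(\sqrt T\log T)^{-1/(1+2\theta)}$. The length $s_1$ does not depend on $g_1>0$. Prescribe $g_1=s_1$ and $g_t=\gamma$ for $t\ge2$. Lemma A.1 applies, and $I_1\ge-C$.

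At time $K=\lceil2\log\gamma/\log\beta_2\rceil=O(\log T)$ we have $w_K\le C\gamma$ and $m_K\ge c\beta_1^K\ge c\gamma^{1-\theta}$. Hence

$$s_K^2\ge\frac{c\gamma^{-2\theta}}{\log T}=c\,c_*^{-(1+2\theta)}\,\gamma\sqrt T .$$

For small $c_*$, this single step gains the required height. ∎

## E Proof of Theorem 4.5

It suffices to treat $d=2$. For larger $d$, evaluate the two-dimensional function at the first coordinate and the mean of the others, and start those other coordinates at the same value. Scale invariance gives the same trajectory. Multiplying the function by a small constant then meets the prescribed $L$ and $\Delta$.

### E.1 The case $\beta_1=\sqrt{\beta_2}$

Prescribe $g_t=(\sqrt t,\ \beta_1^t)$ and write $x_t=(\xi_t,y_t)$. The first component of the gradient increases, so its update is bounded and $|\xi_{t+1}-\xi_t|\le C/\sqrt t$. In the second coordinate,

$$u_t=\frac{a\beta_1+(1-\beta_1)t}{\sqrt{b\beta_2+(1-\beta_2)t}}=\Theta(\sqrt t).$$

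Hence $c\le y_t-y_{t+1}\le C$.

Choose a smooth, compactly supported $P\ge0$ with $P'(0)=1$, and put

$$F_t(\xi,y)=tP\Big(\frac{\xi-\xi_t}{\sqrt t}\Big)+\beta_1^t(y-y_t).$$

Then $\nabla F_t(x_t)=g_t$, and the Hessians of the $F_t$ are uniformly bounded.

On the strip $y_{t+1}\le y\le y_t$, the difference $F_{t+1}-F_t$ and its gradient are bounded uniformly in $t$. To see this, consider $rP((\xi-z)/\sqrt r)$ and its $\xi$-derivative, for $r\ge1$. Their derivatives in $r$ are $O(1)$ and their derivatives in $z$ are $O(\sqrt r)$. From $t$ to $t+1$, the parameter $r$ changes by $1$ and $z$ changes by $O(t^{-1/2})$. The terms linear in $y$ are bounded on the strip.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Define $f=F_1$ for $y\ge y_1$. On the $t$-th strip, define

$$f=F_t+\chi\Big(\frac{y_t-y}{y_t-y_{t+1}}\Big)(F_{t+1}-F_t).$$

The strips have width at least $c$, so $f$ is defined on the whole plane and has bounded Hessian. It satisfies $f\ge-C$ and $\nabla f(x_t)=g_t$, and $\|g_t\|_1\ge\sqrt t$. ∎

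### E.2 The case $\beta_1>\sqrt{\beta_2}$

We make the iterates spiral outwards and then fit a convex function to them. In this subsection, $c$ and $C$ do not depend on the large parameter $\Lambda$.

**The trajectory.** Let $e_0=(1,0)$, $e_1=(0,1)$ and $e_{j+2}=-e_j$, and put $R_j=\Lambda^{j+1}$. Start at $x_1=0$ with $g_1=e_0-e_1$, and let $t_0=2$.

Phase $j\ge0$ consists of the times $t_j\le t<t_{j+1}$. In this phase we prescribe $g_t=\Lambda^je_j$. The time $t_{j+1}$ is the first $t>t_j$ with $\langle e_{j+1},x_t\rangle\ge R_{j+1}$.

Throughout phase $j$,

$$c\le\langle u_t,e_j\rangle\le C. \tag{18}$$

For $j=0$ this holds because the gradient in that coordinate has been constant. For $j\ge1$, all gradients in that coordinate before the phase have size at most $\Lambda^{j-1}$. So for large $\Lambda$, both $\langle m_t,e_j\rangle$ and the corresponding entry of $w_t$ are of order $\Lambda^j$.

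The other coordinate has zero gradient during phase $j$, so its update is multiplied by $\rho$ at each step. Its initial sign and size are given by (18) for phase $j-1$, or by $g_1$ if $j=0$. Thus $x_t$ advances along $e_{j+1}$ by amounts $\sigma_t$ that satisfy

$$c\le\frac{\sigma_t}{\eta_t\rho^{t-t_j}}\le C,\qquad\frac{\sigma_{t+1}}{\sigma_t}=\rho\sqrt{\frac t{t+1}}. \tag{19}$$

In particular, every phase ends.

We show by induction that $|\langle e_{j+1},x_{t_j}\rangle|\le R_{j+1}/2$. This holds for $j=0$ when $\Lambda$ is large. Assume it for $j$.

The total advance in phase $j$ is at least $R_{j+1}/2$. By (19), it is at most $\sum_{k\ge0}\rho^{-k}\sqrt{k+1}$ times the last advance. The last advance is at most $\rho$ times the previous one, or at most $C$ if there is no previous one. Hence the last advance lies in $[c_0R_{j+1},\,2\rho R_{j+1}]$ for a constant $c_0\in(0,\frac12]$, and

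$$R_{j+1}\le\langle e_{j+1},x_{t_{j+1}}\rangle\le3\rho R_{j+1}.$$

It also follows from (19) that $\eta_t\le\min\{\eta,\ CR_{j+1}\rho^{-(t-t_j)}\}$ during the phase. By (18), $\langle e_j,x_t\rangle$ therefore decreases during the phase by at most $C\log R_{j+1}$. For large $\Lambda$, this is at most $c_0R_j/4$ for every $j$. So

$$|\langle e_{j+2},x_{t_{j+1}}\rangle|=|\langle e_j,x_{t_{j+1}}\rangle|\le3\rho R_j\le R_{j+2}/2,$$

which completes the induction. We have also shown that

$$\|x_t\|_\infty\le3\rho R_{j+1}\qquad\text{for }t\le t_{j+1}. \tag{20}$$

**Affine pieces.** Put $b_0=-R_0$. For $j\ge1$, put

$$b_j=\tfrac12\langle e_j,x_{t_j-1}+x_{t_j}\rangle\ge R_j/4.$$

With $\delta=\langle e_1,x_2\rangle/2>0$, define

$$\ell_j(x)=\Lambda^j(\langle e_j,x\rangle-b_j),\qquad\ell_*(x)=\ell_0(x)-\langle e_1,x\rangle+\delta .$$

The slope of $\ell_j$ is the gradient prescribed in phase $j$, and the slope of $\ell_*$ is $g_1$. Let $c_1=c_0/4$. For $t$ in phase $j$ we have the following bounds.

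1. $\ell_j(x_t)\ge c_1\Lambda^{2j+1}$. Indeed, $\langle e_j,x_t\rangle$ starts the phase at least $c_0R_j/2$ above $b_j$, and it loses at most $c_0R_j/4$.
2. $\ell_i(x_t)\le-c_1\Lambda^{2i+1}$ for $i>j$. For $i=j+1$, this holds because $b_i$ is the midpoint of the last advance. For larger $i$, use (20) and $b_i\ge R_i/4$.
3. $\ell_i(x_t)\le C\Lambda^{2j}$ for $i<j$. For $i\le j-2$, use (20). For $i=j-1$, note that $\langle e_{j-1},x_t\rangle$ has been decreasing since time $t_{j-1}$, so it is at most $3\rho R_{j-1}$.
4. If $j=0$, then $\ell_*(x_t)\le\ell_0(x_t)-\delta$. If $j=1$, then $\ell_*(x_t)\le\ell_0(x_t)$. If $j\ge2$, then $\ell_*(x_t)\le C\Lambda^{2j}$ by (20).

At $x_1$ we have $\ell_*=\ell_0+\delta>0$, and $\ell_i\le-c_1\Lambda^{2i+1}$ for $i\ge1$.

Let $z_i$ be the slope of $\ell_i$, for $i\in\{*,0,1,\dots\}$. Counting $*$ as $0$, we have $\|z_i-z_j\|_2\le3\Lambda^{\max\{i,j\}}$. Fix $\Lambda$ large. The bounds above then give $\mu>0$ such that, whenever $g_t=z_j$,

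$$\ell_j(x_t)\ge\ell_i(x_t)+\frac\mu2\|z_i-z_j\|_2^2\qquad\text{for all }i. \tag{21}$$

**The function.** Define

$$h(y)=\sup_i\Big\{\ell_i(y)+\frac\mu2\|z_i\|_2^2\Big\},\qquad f(x)=\min_y\Big\{h(y)+\frac{\|x-y\|_2^2}{2\mu}\Big\}.$$

Suppose that $g_t=z_j$. At $y=x_t-\mu z_j$, the $i$-th term in the supremum equals

$$\ell_i(x_t)+\frac\mu2\|z_i-z_j\|_2^2-\frac\mu2\|z_j\|_2^2.$$

By (21), this is largest for $i=j$. So $h(y)$ is finite and $z_j\in\partial h(y)$.

Thus $h$ is proper, closed and convex, and its Moreau envelope $f$ is convex and $(1/\mu)$-smooth. The point $y$ attains the minimum that defines $f(x_t)$, so $\nabla f(x_t)=z_j=g_t$. Since $h\ge\max\{\ell_0,\ell_1,\ell_2,\ell_3\}$, the function $h$ is coercive. It therefore has a minimizer, which also minimizes $f$.

Finally, $\|g_1\|_1=2$ and $\|g_t\|_1=\Lambda^j$ in phase $j$. The gradient norm is therefore bounded away from zero and tends to infinity. ∎
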